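# Scanning Paired-End Reads for Local Signals When the Bias Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paired-end sequencing data can be modeled as a Poisson field with intensity $\kappa(u)\kappa(v)f(v-u)$, where $f$ is the insert length density and $\kappa$ is a position-specific bias. We find the threshold for detecting an insertion or deletion when the false positive rate must be controlled for every $\kappa$. For $T$ candidate positions it is $H+\eta B=\log T$, where $H$ and $B$ are the information in the hanging pairs and in the bracketing pairs. The efficiency $\eta$ depends on the number of fragments that start within one spread of the insert length distribution. It tends to one when this number is large, is proportional to it when it is small, and is always less than one. We also give a scan statistic, built from permanents, that controls false positives in finite samples for all $\kappa$. It attains the threshold at high depth and the optimal rate at every depth.

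## 1. Introduction

Many searches for local signals in genomic data scan a field of likelihood ratios. When the background is known, the limits of such scans are well understood. A short signal can be found among $T$ positions essentially when its Kullback–Leibler information exceeds $\log T$. See Dümbgen and Spokoiny (2001), Arias-Castro, Donoho and Huo (2005) and, for Poisson data, Rivera and Walther (2013). Arias-Castro et al. (2018) showed that little is lost when the background is unknown but exchangeable.

The background in a sequencing experiment is neither known nor exchangeable. Zhang, Yakir, Xia and Siegmund (2014), hereafter ZYXS, modeled read pairs as a Poisson field with a bias function $\kappa$. They derived scores for structural variants from coverage, hanging pairs and bracketing pairs, and approximated the false positive rates for a given $\kappa$. They noted that $\kappa$ varies along the genome and is not known near a variant, and they asked how the scores should be combined.

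This paper determines what can be detected when nothing is assumed about $\kappa$ under the null hypothesis. Let $\rho$ be the rate of fragments, $\delta$ the typical insert length and $\sigma$ the half-width of its range. The sharp threshold is
$$H+\eta(\rho\sigma)\,B=\log T .$$
Hanging pairs, compared with the coverage at the same place, keep their information at every depth. Bracketing pairs keep a fraction $\eta(\rho\sigma)$, which is of order $\min(\rho\sigma,1)$ and tends to one only as $\rho\sigma\to\infty$. In shallow experiments that rely on bracketing pairs, the required rate therefore rises from order $(\log T)/\delta$ to order $\{\log T/(\delta\sigma)\}^{1/2}$. To our knowledge, no detection threshold has been obtained for this model with $\kappa$ unknown.

Several ingredients have precedents. Tests that re-pair observations with unequal weights are used for truncated and biased samples (Efron and Petrosian, 1999; Tenzer, Mandel and Zuk, 2019). A related randomization is used for Hi-C maps (Mendelson Cohen et al., 2017). Permanents of large kernel matrices on a fixed domain were studied by Mukherjee (2016) and by Duan, Lyu and Powell (2026). We borrow a cycle calculation from Bai and Hsing (2005); see also Jiao, Wu and Xu (2025). Our formula for $\eta$ rests on the duality of Li (1999) and Grünwald, de Heide and Koolen (2024), and resembles the exponents in generalized Stein lemmas (Hayashi and Yamasaki, 2024). The quadratic law at low depth parallels the role of coincidences in sparse multinomial testing (Huang and Meyn, 2013).

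Section 2 gives the motivation. Section 3 states the model and the results. Section 4 computes moments of the new scan statistic, and Section 5 defines and bounds $\eta$. Section 6 proves the threshold, and Section 7 contains a discussion.

## 2. Motivation from Sequencing Experiments

Each sequenced fragment yields two reads of length $R$, mapped at positions $u<v$. A pair is *hanging* if one read fails to map, which happens when that read covers a breakpoint. A pair *brackets* a variant if its reads lie on opposite sides of it. The mapped insert length $v-u$ is then shifted.

The chance of obtaining a read at a position depends on base composition, fragmentation and mappability (Benjamini and Speed, 2012). Correcting for the local number of reads does not remove this effect. If favored positions tend to lie slightly more than $\delta$ apart, long inserts are overrepresented although the depth looks normal. In a deep experiment such a bias reveals itself through clustering of the reads. In a shallow one it can be recognized only from the rare occasions on which two reads fall close together.

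## 3. Models and Scan Statistics

### 3.1. A model for structural variants

We take $\sigma$ as the unit of length, so that $\rho$ stands for $\rho\sigma$. Let $f\ne f_1$ be probability densities that are Lipschitz and strictly positive on $[-1,1]$ and vanish elsewhere. Put $g=f_1/f$. Fix $p\in(0,1)$ and $r\in(0,1]$, and put $q=p/2$.

A *bias* is a bounded measurable function $\kappa\ge0$ on $\mathbb R$ with bounded support. Let $m_\kappa(u,v)=\kappa(u)\kappa(v)f(v-u-\delta)$. Under the null law $P_\kappa$ the observations form a Poisson process with intensity
$$\lambda_\kappa(u,v)=(1-p)m_\kappa(u,v),\quad \lambda_\kappa(u,\infty)=q\!\int m_\kappa(u,v)\,dv,\quad \lambda_\kappa(\infty,v)=q\!\int m_\kappa(u,v)\,du .$$
Pairs of the first kind are called *proper*. The *site* of $(u,v)$ or $(u,\infty)$ is $u$, and the site of $(\infty,v)$ is $v-\delta$.

A variant at $s\in\{1,\dots,T\}$, carried by a fraction $r$ of the genomes, multiplies the intensity by the following factors.

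| Site | $(u,v)$ | $(u,\infty)$ | $(\infty,v)$ |
|---|---|---|---|
| $Z_-=(s-\delta-R,\ s-\delta)$ | $1-r$ | $1+r(1-p)/q$ | $1-r$ |
| $Z_0=(s-\delta,\ s-R)$ | $g(v-u-\delta)$ | $1$ | $1$ |
| $Z_+=(s-R,\ s)$ | $1-r$ | $1-r$ | $1+r(1-p)/q$ |
| elsewhere | $1$ | $1$ | $1$ |

We call the four endpoints of these zones *junctions*. Within a fixed distance $w_0\ge1$ of a junction we assume only that the factor lies between zero and a fixed constant. The resulting law is $P_{\kappa,s}$.

With $w_0=|w|+1$, this is the model of Section 3.3 of ZYXS for a deletion or insertion of width $|w|$, with one change: the null and shifted insert distributions are confined to a common range. For example, $f_1$ may be a mixture of two normal densities restricted to that range.

Define
$$a_1=q+r(1-p),\qquad a_2=(1-r)(1-q),\qquad a=a_1+a_2=1-rq,$$
$$\theta_1=\frac{a_1}{aq},\qquad \theta_2=\frac{a_2}{a(1-q)}\le1,\qquad h=a_1\log\theta_1+a_2\log\theta_2,\qquad K=\int f_1\log g,$$
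with $0\log0=0$ and $0^0=1$. The two amounts of information are
$$H=2\rho Rh,\qquad B=\rho(\delta-R)(1-p)K .$$

Limits are taken as $T\to\infty$ and $\delta\to\infty$, with $\log\delta=o(\log T)$ and $0\le R\le\delta/2$. The quantities $f,f_1,p,r,w_0$ and $\alpha,\varepsilon\in(0,1)$ are fixed. The letters $b$ and $C$ denote positive constants that may change from line to line.

### 3.2. The detection threshold

A possibly randomized test $\phi$ is *valid* if $E_\kappa\phi\le\alpha$ for every bias. For an integer $L\ge2$ let
$$\pi_L=\sup_{\phi\text{ valid}}\ \min_{s}\ \inf\big\{E_{\kappa,s}\phi:\ \kappa=\sqrt\rho\ \text{ on }[s-L\delta,s+L\delta)\big\}.$$
Thus power is required when the depth near the variant is $\rho$, whatever the bias may be in the rest of the genome.

**Theorem 1.** *Suppose that $\rho$ is fixed, and let $\eta=\eta(\rho)$ be given by (5.1). Alternatively, suppose that $\rho\to\infty$, and let $\eta=1$.*

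1. *If $H+\eta B\ge(1+\varepsilon)\log T$, then $\pi_L\to1$ for all sufficiently large $L$.*
2. *If $H+\eta B\le(1-\varepsilon)\log T$, then $\pi_L\to\alpha$ for every $L$.*

**Theorem 2.** *The function $\eta$ depends only on $f,f_1,p$. There is $b>0$ such that*
$$b\min(\rho,1)\le\eta(\rho)\le\frac{\rho}{\rho+b}\quad\text{for all }\rho>0,\qquad \lim_{\rho\to\infty}\eta(\rho)=1.\tag{3.1}$$
*Moreover, if $\rho\to0$, then $\pi_L\to1$ for $L\ge4$ when $H+b\rho B\ge(1+\varepsilon)\log T$, and $\pi_L\to\alpha$ for every $L$ when $H+\rho B/b\le(1-\varepsilon)\log T$.*

**Remark 1.** For the known bias $\sqrt\rho$, the Kullback–Leibler information of the variant is $H+B+\Gamma+O(\rho)$, where $\Gamma=2\rho R(a\log a+1-a)$. The term $\Gamma$ reflects the few fragments that are lost altogether. For $r=1/2$ and $p=0.033$ it is less than $10^{-4}H$. Apart from $\Gamma$, ignorance of $\kappa$ costs nothing to first order when $\rho\to\infty$. At fixed depth it always has a cost. Since $\alpha$ is arbitrary in Theorem 1, any procedure whose worst-case power tends to one below the threshold has a false positive rate tending to one for some biases.

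### 3.3. An exact scan statistic

An *e-variable* is a nonnegative statistic whose expectation is at most one under every $P_\kappa$. For a zone $Z$, let $Z'$ and $Z''$ consist of its points at distance more than $w_0$ and $w_0+1$, respectively, from its ends.

**Hanging pairs.** Let $X$ count the pairs $(u,\infty)$ with site in $Z_-''$ and the pairs $(\infty,v)$ with site in $Z_+''$. Let $Y$ count the pairs of the other two kinds with site in $Z_-'$ and $Z_+'$, respectively. Put
$$e_H=\theta_1^X\theta_2^Y.$$
The coverage count $Y$ serves as a control for $X$.

**Bracketing pairs.** A *comb* is a finite sequence of intervals $[t+j\delta,\ t+j\delta+n)$ with consecutive indices $j$. We call these intervals *teeth*. The point $t+j\delta+x$ has *coordinate* $x$ on tooth $j$. An observation has *level* $j$ if its site is on tooth $j$. A proper pair is *internal* if its reads lie on adjacent teeth.

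Each of the $N$ internal pairs has one read $X_i$ on an even tooth and one read $Y_i$ on an odd tooth. Let $F^0_{ij}=f(|X_i-Y_j|-\delta)$ if the two reads are on adjacent teeth, and $F^0_{ij}=0$ otherwise. Define $F^1$ in the same way, with $f_1$ in place of $f$ between teeth 0 and 1. Writing per for the permanent, put
$$e_{\mathcal C}=\frac{\prod_iF^1_{ii}\big/\operatorname{per}F^1}{\prod_iF^0_{ii}\big/\operatorname{per}F^0},\tag{3.2}$$
with $e_{\mathcal C}=1$ if $N=0$.

Fix $L\ge2$ and $n=L^2$. Pack $Z_0'$ with as many disjoint intervals of length $n$ as possible. Make each of them tooth 0 of a comb with teeth $0,\dots,L+1$. The scan statistic is
$$\ell_s=\log e_H+\sum_{\mathcal C}\log e_{\mathcal C}.$$
It involves neither $\kappa$ nor $\rho$.

**Theorem 3.** (a) *For all $T,\delta,R$ and every bias, $P_\kappa\{\max_s\ell_s\ge\log(T/\alpha)\}\le\alpha$.*

*Now suppose that $A^{-1}\le\kappa/\sqrt\rho\le A$ on $[s-(L+2)\delta,s+(L+2)\delta)$, with $A$ fixed. Then $P_{\kappa,s}\{\ell_s\ge\log(T/\alpha)\}\to1$ in each of the following cases.*

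(b) *The depth $\rho$ varies arbitrarily, and $A^{-2}H+b\min(\rho,1)B\ge(1+\varepsilon)\log T$, where $b=b(A,L)>0$.*

(c) *The depth $\rho\to\infty$, the oscillation of $\kappa/\sqrt\rho$ over unit subintervals of this window tends uniformly to zero, $L\ge L(\varepsilon,A)$, and*
$$h\int_{Z_-\cup Z_+}\kappa(t)\kappa(t+\delta)\,dt+(1-p)K\int_{Z_0}\kappa(t)\kappa(t+\delta)\,dt\ge(1+\varepsilon)\log T.$$

**Remark 2.** Part (a) also holds when $\kappa$ is random, so it covers every form of overdispersion that acts through the bias. To scan over a list of values of $(r,f_1)$, multiply $T$ by the length of the list. A list of length $T^{o(1)}$ does not change the thresholds. If $\rho\delta=O(\log T)$ and $\kappa=O(\sqrt\rho)$, a comb contains $o(\log T)$ pairs on average. Ryser's formula then evaluates (3.2) exactly in expected time $T^{o(1)}$.

## 4. Moments

### 4.1. Null expectations

Let $m=m_\kappa\{u\in Z_-''\}+m_\kappa\{v-\delta\in Z_+''\}$. Under $P_\kappa$ the counts $X$ and $Y$ are independent Poisson variables. Since $|v-u-\delta|\le1$, we have $EX=qm$ and $EY\ge(1-q)m$. As $\theta_2\le1$,
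$$E_\kappa e_H\le\exp\{qm(\theta_1-1)+(1-q)m(\theta_2-1)\}=1 .$$

Next condition on the positions of the reads of the internal pairs of a comb, without their pairing or strand. The product of $\kappa$ over these reads is the same for every pairing. Hence a pairing $\pi$ has conditional probability $\prod_iF^0_{i\pi(i)}/\operatorname{per}F^0$ under $P_\kappa$. Under $P_{\kappa,s}$ the same formula holds with $F^1$. Thus $e_{\mathcal C}$ is a conditional likelihood ratio, and $E_\kappa e_{\mathcal C}=1$.

The statistics $e_H$ and $e_{\mathcal C}$ use disjoint sets of sites and so are independent. Therefore $E_\kappa e^{\ell_s}\le1$. Markov's inequality and a union bound prove Theorem 3(a).

### 4.2. Moments under the alternative

In the rest of this section, moments are taken under $P_{\kappa,s}$ with $A^{-1}\le\kappa/\sqrt\rho\le A$. Here $EX=a_1m$ and $EY=a_2m+O(\rho)$, with $Y=0$ if $r=1$. So
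$$E\log e_H=hm+O(\rho),\qquad \operatorname{Var}\log e_H=O(m+\rho).\tag{4.1}$$

**Lemma 1.** *For fixed $A$ and $L$, we have $E\log e_{\mathcal C}\ge b\rho\min(\rho,1)$ and $\operatorname{Var}\log e_{\mathcal C}\le C\rho^2$.*

*Proof.* Since $\log g$ is bounded, $|\log e_{\mathcal C}|\le CN1\{N\ge2\}$. Also $EN^21\{N\ge2\}\le2EN(N-1)\le C\rho^2$. This gives the variance bound.

The mean is the expected divergence between the two conditional laws of the pairing, and this divergence is nonnegative. First let $\rho\le1$. Consider configurations of exactly two internal pairs, with reads at coordinate $x$ on tooth 0, at $y,y'$ on tooth 1, and at $z$ on tooth 2. Since $g$ is not constant, there is an open set of such configurations on which both pairings are possible and $g(y-x)/g(y'-x)$ is bounded away from one. Indeed, take $z$ near $x$ and choose $y-x,y'-x\in(-1,1)$ suitably. This set has probability at least $b\rho^2$, and the divergence on it is bounded below.

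If $\rho>1$, color the pairs independently and uniformly with $\lceil\rho\rceil$ colors. Including the colors does not change the conditional divergence. By the chain rule, conditioning also on the colors of the reads cannot increase it. The color classes are independent and have depth $\rho/\lceil\rho\rceil\in(1/2,1]$, so each contributes at least $b/4$. ∎

The next lemma says that conditioning loses almost nothing at high depth. Its proof uses the later teeth to absorb the change in read positions caused by the variant.

**Lemma 2.** *Suppose that $\rho\to\infty$, and that on tooth $j$ we have $\kappa=\sqrt\rho\,k_j(1+o(1))$ uniformly, where $k_j\in[A^{-1},A]$. Put $\gamma_j=(1-p)k_jk_{j+1}$. For each fixed $L\ge L_0(A)$,*
$$E\log e_{\mathcal C}\ge\rho\{\gamma_0nK-CL-o(1)\},$$
*where $C$ does not depend on $L$.*

*Proof.* By passing to subsequences we may take the $k_j$ to be fixed. Let $\rho\lambda$ be the intensity of the internal pairs, and let $\rho\lambda^0$ be the same intensity with $f$ in place of $f_1$ at level 0. Then
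$$\int\lambda\log(\lambda/\lambda^0)\ge\gamma_0nK-C-o(1).\tag{4.2}$$

*Step 1: an intensity close to $\lambda^0$ with the read marginals of $\lambda$.* Let $\psi:\mathbb R\to[0,1]$ have Lipschitz constant $1/L$, vanish outside $[2,n-2]$, and equal one on $[L+2,n-L-2]$. In coordinates, put
$$\nu(x,y)=\psi(x)(f_1-f)(y-x).$$
Its first marginal is zero. Its second marginal is
$$d(y)=\int\{\psi(x)-\psi(y)\}(f_1-f)(y-x)\,dx,$$
so $|d|\le2/L$. If $x,y$ lie in the same interval $[i,i+1)$, $i$ an integer, put $\chi(x,y)=d(x)+d(y)-\int_i^{i+1}d$. Otherwise put $\chi(x,y)=0$. Both marginals of $\chi$ equal $d$, and $|\chi|\le6/L$. Define $\mu$ level by level as
$$\mu_0=\gamma_0\{f_1(y-x)-\nu\},$$
$$\mu_j=\gamma_jf(y-x)+(-1)^{j-1}\gamma_0\Big\{\Big(1-\frac{j-1}L\Big)\chi-\frac\nu L\Big\},\qquad 1\le j\le L .$$

The correction at level 0 has marginals $0$ and $-\gamma_0d$. The correction at level $j\ge1$ has marginals $(-1)^{j-1}\gamma_0(1-(j-1)/L)d$ and $(-1)^{j-1}\gamma_0(1-j/L)d$. These cancel on every tooth. Hence the density of reads under $\mu$ is $1+o(1)$ times that under $\lambda$, uniformly.

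For large $L$, the function $\mu$ is bounded above and below on the support of $\lambda$. We have $\mu_0=\gamma_0f$ except for $x$ in a set of length $O(L)$. For $j\ge1$ we have $|\mu_j-\gamma_jf|\le C/L$ on a support of area at most $2n$. Therefore
$$\int\{\mu\log(\mu/\lambda^0)-\mu+\lambda^0\}\le CL+CL\,n/L^2+o(1).$$
The masses of $\mu$ and $\lambda^0$ differ by at most $C+o(1)$, and $n=L^2$. So
$$\int\mu\log(\mu/\lambda^0)\le CL+o(1).\tag{4.3}$$

*Step 2: an upper bound for one permanent.* From here on, constants may depend on $L$. Regard the intensities as functions of the even read and the odd read. Given $N$, the pairs $(X_i,Y_i)$ are independent with density $\lambda/|\lambda|$, where $|\lambda|=\int\lambda$. Let $m_1,m_2$ be the marginal densities, which are bounded above and below. Let $k,k^0,k^*$ be $\lambda,\lambda^0,\mu$ divided by $|\lambda|m_1m_2$, and write $k_{ij}=k(X_i,Y_j)$, and similarly for $k^0$ and $k^*$. Row and column factors cancel in (3.2), so
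$$\log e_{\mathcal C}=\sum_i\log(k_{ii}/k^0_{ii})-\log\operatorname{per}(k_{ij})+\log\operatorname{per}(k^0_{ij}).\tag{4.4}$$

Let $M\ge\sup k$ be an integer. The expectation of $\prod_ik_{i\pi(i)}$ factors over the cycles of $\pi$. In the integral for one cycle, bound one factor $k$ by $M$. The remaining factors form a path and integrate to one, because $k$ has both marginals equal to one with respect to $m_1\otimes m_2$. Thus
$$E\{\operatorname{per}(k_{ij})\mid N\}\le\sum_\pi M^{\mathrm{cycles}(\pi)}=M(M+1)\cdots(M+N-1)\le N!\,(N+1)^M .$$
By Markov's inequality, $\log\operatorname{per}(k_{ij})\le\log N!+o_p(\rho)$.

*Step 3: a lower bound for the other permanent.* Gurvits (2008) proved that every nonnegative $N\times N$ matrix $F$ satisfies
$$\operatorname{per}F\ge\frac{N!}{N^N}\inf_{t>0}\frac{\prod_i\sum_jF_{ij}t_j}{\prod_jt_j}.$$
By the arithmetic–geometric mean inequality, every doubly stochastic matrix $S$ therefore gives
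$$\log\operatorname{per}F\ge\log N!-\sum_{i,j}S_{ij}\log(NS_{ij}/F_{ij}).\tag{4.5}$$

By Step 1 and Hoeffding's inequality, the row and column sums of $(k^*_{ij}/N)$ are $1+\epsilon_i$, with $\max|\epsilon_i|=o_p(1)$. We correct them as follows. Divide the teeth into cells of length $1/2$. Join two cells on adjacent teeth if their coordinate intervals are equal or adjacent. This graph is connected, and $k^*\ge b$ between joined cells. With probability tending to one, every cell contains at least $bN$ reads.

Fix a root cell on an even tooth. For each read $i$, take a path of positive, bounded length from its cell to the root. Subtract $\epsilon_i$, spread uniformly over the entries between $i$ and the second cell of the path. Add $\epsilon_i$, spread uniformly over the entries between the second and third cells, and continue with alternating signs.

This removes the error at $i$ and changes no other line sum except at the root. Rows and columns contribute to the root with opposite signs. Their errors have equal totals, so these contributions cancel. Each entry changes by $O(\max|\epsilon_i|/N)$. We obtain a doubly stochastic matrix with $S_{ij}=(1+o_p(1))k^*_{ij}/N$ uniformly.

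Now (4.5) and the law of large numbers for $U$-statistics give
$$\log\operatorname{per}(k^0_{ij})\ge\log N!-\rho\int\mu\log(\mu/\lambda^0)-o_p(\rho).$$
The first term of (4.4) is $\rho\int\lambda\log(\lambda/\lambda^0)+o_p(\rho)$. With (4.2) and (4.3), this proves the stated bound in probability. It passes to the mean because $|\log e_{\mathcal C}|\le CN$. ∎

### 4.3. Power of the exact scan

There are $(\delta-R)/n+O(1)$ independent combs. By Lemma 1 and (4.1), the standard deviation of $\ell_s$ and the error $O(\rho)$ in (4.1) are both $o(E\ell_s+\log T)$. For the combs, when $\rho\ge1$ the ratio of standard deviation to mean is $O(\delta^{-1/2})$. When $\rho\le1$ the variance is at most a constant times the mean.

Since $m\ge2\rho R/A^2-O(\rho)$, Lemma 1 and Chebyshev's inequality give Theorem 3(b).

In case (c), $m=(1+o(1))\int_{Z_-\cup Z_+}\kappa(t)\kappa(t+\delta)\,dt+O(\rho)$. By Lemma 2, the means of the comb terms sum to at least
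$$\{1-C/L-o(1)\}(1-p)K\int_{Z_0}\kappa(t)\kappa(t+\delta)\,dt.$$
Chebyshev's inequality again completes the proof. ∎

## 5. The Information Rate at Fixed Depth

### 5.1. Definition

Consider a comb with teeth $-L,\dots,L$ of integer length $n\ge3$. Its *block data* are the observations of levels $-L,\dots,L-1$ that are either internal pairs or hanging pairs with site coordinate in $[1,n-1)$. Their null law $Q_\kappa$ depends only on the restriction of $\kappa$ to the teeth, and not on $\delta$.

Let $P^{n,L}$ be the law obtained from $Q_{\sqrt\rho}$ by replacing $f$ with $f_1$ for the proper pairs of level 0. Every $Q_\kappa$ is absolutely continuous with respect to $P^{n,L}$. Define
$$D(n,L)=\inf_Q\mathrm{KL}(P^{n,L}\,\|\,Q),$$
where $Q$ ranges over finite mixtures of the $Q_\kappa$. Then
$$0\le D(n,L)\le\mathrm{KL}(P^{n,L}\,\|\,Q_{\sqrt\rho})\le n\rho(1-p)K.$$

The following duality is known (Li, 1999; Grünwald, de Heide and Koolen, 2024; Larsson, Ramdas and Ruf, 2025). We include the short proof. Expectations are under $P^{n,L}$.

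**Lemma 3.** *$D(n,L)=\max_eE\log e$, where $e$ ranges over e-variables based on the block data. Also, $D(n,L)\le\mathrm{KL}(P^{n,L}\|Q)$ for every mixture $Q$, finite or not.*

*Proof.* For a mixture $Q$, let $U=dQ/dP^{n,L}$. Jensen's inequality gives $E\log(eU)\le0$, so $E\log e\le\mathrm{KL}(P^{n,L}\|Q)$. It remains to find an e-variable with $E\log e=D$.

Choose finite mixtures with $E\log U_k\to-D$. Since $(U_k+U_l)/2$ is also such a mixture,
$$E\log\cosh\tfrac12(\log U_k-\log U_l)=E\log\tfrac12(U_k+U_l)-\tfrac12E(\log U_k+\log U_l)\to0 .$$
Hence $\log U_k$ converges in $L^1$ to some $\log U_*$. For any null density $U$ and $0<t<1$, we have $E\log(1-t+tU/U_k)\le o(1)$. By Fatou's lemma, $E\log(1-t+tU/U_*)\le0$. Divide by $t$, let $t\downarrow0$, and apply Fatou's lemma again. This gives $E(U/U_*)\le1$, so $e=1/U_*$ is the required e-variable. ∎

Products of e-variables on disjoint sub-blocks are e-variables. Thus $D(n,L)$ is superadditive in $n$, and it is nondecreasing in $L$. We may therefore define
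$$I_L=\lim_n\frac{D(n,L)}n=\sup_n\frac{D(n,L)}n,\qquad \eta(\rho)=\frac{\sup_LI_L}{\rho(1-p)K}.\tag{5.1}$$

**Lemma 4.** *Fix $\rho$ and $L$. Choose finite mixtures $Q_n$ with $\mathrm{KL}(P^{n,L}\|Q_n)\le D(n,L)+1$, and put $W_n=\log(dP^{n,L}/dQ_n)$. Then $W_n/n\to I_L$ in probability.*

*Proof.* Every e-variable $e$ satisfies $E\{e\exp(-W_n)\}\le1$, so $P(W_n\le\log e-t)\le\exp(-t)$. Taking $e=1$ gives $EW_n^-\le1$.

Next take $e$ to be a product of optimal e-variables on sub-blocks of a large fixed length. The law of large numbers gives $P(W_n/n<I_L-t)\to0$ for every $t>0$. Hence $E(W_n/n-I_L)^-\to0$. Since $EW_n\le nI_L+1$, the positive part also tends to zero in mean. ∎

### 5.2. Biases that imitate a variant

The next construction is local. It applies to any system of teeth that includes teeth $-1,\dots,2$.

Let $\mathcal V$ be an interval of coordinates with integer endpoints, at distance at least 5 from the ends of the teeth. Let $\kappa_*$ be a bias equal to $\sqrt\rho$ on these four teeth at all coordinates within 5 of $\mathcal V$. Call an observation *relevant* if it has level $-1$, $0$ or $1$ and its site coordinate is within 3 of $\mathcal V$. Let $N_1$ be the number of relevant observations. Let $N_2$ be the number of ordered pairs of distinct relevant observations whose site coordinates differ by at most 6.

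**Lemma 5.** *There is a random bias, with mixture law $Q$ and mean intensity $\bar\lambda$, that has the following properties.*

(a) *The ratio $\bar\lambda/\lambda_{\kappa_*}$ equals $g$ for proper pairs of level 0 with site coordinate in $\mathcal V$. It is bounded above and below for hanging pairs of level 0 within distance 1 of an end of $\mathcal V$. It equals one otherwise.*

(b) *If $\bar P$ is the Poisson law with intensity $\bar\lambda$, then $\log(d\bar P/dQ)\le C(N_2+\rho N_1)$, where $C$ depends only on $f$ and $f_1$.*

*Proof.* Extend $g^{1/M}-1$ from $[-1,1]$ by reflection to a function of period 4. Its supremum and its Lipschitz constant are $O(1/M)$. By Parseval's identity and the Cauchy–Schwarz inequality, so is the sum of its absolute Fourier coefficients. For a large fixed integer $M$ we can therefore write
$$g(y)^{1/M}-1=\tau E\cos(\omega y+\varphi),\qquad |y|\le1,$$
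where $\tau\le1/8$ and $(\omega,\varphi)$ is a discrete random vector. Take independent copies $(\omega_l,\varphi_l)$ and independent uniform phases $\Theta_l$, and put
$$\zeta_0(x)=\prod_{l=1}^M\{1+\sqrt{2\tau}\cos(\omega_lx+\Theta_l)\},\qquad \zeta_1(y)=\prod_{l=1}^M\{1+\sqrt{2\tau}\cos(\omega_ly+\Theta_l+\varphi_l)\}.$$
These functions have mean one and are bounded above and below. For $|y-x|\le1$ they satisfy $E\zeta_0(x)\zeta_1(y)=g(y-x)$.

For each integer $i$ with $[i,i+1)\subset\mathcal V$, take an independent copy of $(\zeta_0,\zeta_1)$. Multiply $\kappa_*$ by this $\zeta_0$ on $[i,i+1)$ in tooth 0, and by this $\zeta_1$ on $[i-1,i+2]$ in tooth 1. Let $\Lambda$ be the resulting random intensity. Taking expectations and using $\int f_1=\int f=1$ gives (a).

The ratio $\Lambda(z)/\bar\lambda(z)$ lies in $[1/C,C]$ and equals one unless $z$ is relevant. It depends only on the copies with $i$ within 3 of the site coordinate of $z$. Fix the data, and let $\Pi$ be the product of these ratios over the observations. Let $\tilde E$ denote expectation under the prior tilted by $\Pi$. By Jensen's inequality,
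$$\frac{dQ}{d\bar P}=E\Big[\Pi\exp\Big\{-\int(\Lambda-\bar\lambda)\Big\}\Big]\ge(E\Pi)\exp\Big\{-\tilde E\int(\Lambda-\bar\lambda)\Big\}.$$

Relevant observations with no other within distance 6 contribute independent factors of mean one to $\Pi$. There are at most $N_2$ remaining ones, so $E\Pi\ge C^{-N_2}$. Also, $\tilde E\Lambda(z)=\bar\lambda(z)$ unless $z$ is relevant and within coordinate distance 6 of a relevant observation. Hence $\tilde E\int(\Lambda-\bar\lambda)\le C\rho N_1$. ∎

Suppose that $\rho\le1$ and that the relevant observations are Poisson with rate $O(\rho)$ per unit coordinate. Then $N_2+\rho N_1$ is a sum over unit intervals of terms with finite range of dependence, each with first and second moments $O(\rho^2)$. So
$$E(N_2+\rho N_1)+\operatorname{Var}(N_2+\rho N_1)\le C\rho^2|\mathcal V|.\tag{5.2}$$

### 5.3. Proof of (3.1)

The statistic $e_{\mathcal C}$ is an e-variable for a block with the same tooth length and enough teeth. Lemmas 1 and 3 give $\eta(\rho)\ge b\min(\rho,1)$. Lemma 2 gives $\liminf_{\rho\to\infty}\eta(\rho)\ge1-C/L$ for every large $L$, so $\eta(\rho)\to1$.

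For $\rho\le1$, apply Lemma 5 with $\mathcal V=[5,n-5)$. Then $\mathrm{KL}(P^{n,L}\|\bar P)=O(\rho)$, and (5.2) gives $D(n,L)\le C\rho+C\rho^2n$, with $C$ independent of $L$. Thus $\eta(\rho)\le C\rho$.

It now suffices to show that $1-\eta(\rho)\ge b/\rho$ for $\rho\ge\rho_0$, whatever the fixed $\rho_0>0$. Choose $\varphi_0$ supported on $[0,1]$ and $\varphi_1$ supported on $[-1,2]$, both bounded by one in absolute value, such that
$$\beta=\iint\varphi_0(x)\varphi_1(y)(f_1-f)(y-x)\,dx\,dy>0 .$$
Put $t=\min(1/2,\rho^{-1/2})$. At an interior location of the block, multiply the bias $\sqrt\rho$ on teeth 0 and 1 by the correspondingly translated functions $1+t\varphi_0$ and $1+t\varphi_1$.

Let $G$ be the resulting ratio of null intensities, and let $U$ be the likelihood ratio against $Q_{\sqrt\rho}$. Write $\lambda_1,\lambda_0$ for the intensities of $P^{n,L}$ and $Q_{\sqrt\rho}$. Under $P^{n,L}$,
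$$\log EU=\int(G-1)(\lambda_1-\lambda_0)=(1-p)\rho t^2\beta,$$
$$\log EU^2=\int(G-1)^2\lambda_1+2\int(G-1)(\lambda_1-\lambda_0)\le C\rho t^2 .$$
The terms linear in $t$ vanish in the first line because $\int(f_1-f)=0$.

Since $\rho t^2$ lies between two positive constants, $E(U-1)\ge b$ and $E(U-1)^2\le C$. Use $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. This gives a fixed $\vartheta\in(0,1/2]$ for which $E\log\{1+\vartheta(U-1)\}\ge b$.

Apply this perturbation independently, with probability $\vartheta$, at locations 10 units apart. The affected sets of observations are disjoint, so the likelihood ratio of the mixture is the product of the factors $1+\vartheta(U-1)$. Consequently
$$D(n,L)\le n\rho(1-p)K-b(n/10-2),$$
with $b$ independent of $L$. This proves (3.1). ∎

## 6. Analysis of the Detection Threshold

### 6.1. Attaining the threshold

When $\rho\to\infty$, Theorem 1(1) follows from Theorem 3(c). The positive assertion of Theorem 2 for $\rho\to0$ follows from Theorem 3(b), with $A=1$ and $L=2$. In both cases the proofs are uniform in $s$ and in the bias outside the window.

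Now fix $\rho$. Choose $n,L$ such that $D(n,L)/n\ge(1-\varepsilon/4)\eta\rho(1-p)K$. Pack $Z_0'$ with intervals of length $n$, and make each tooth 0 of a comb with teeth $-L,\dots,L$. Replace the factors $e_{\mathcal C}$ in $\ell_s$ by the optimal e-variables of Lemma 3.

The sites used by these blocks lie in the translates $Z_0'+j\delta$, which do not meet $Z_-\cup Z_+$. Hence $e^{\ell_s}$ is again an e-variable, and the scan is valid.

Under the alternative, with $\kappa=\sqrt\rho$ within $(L+2)\delta$ of $s$, the blocks are independent with law $P^{n,L}$. The law of large numbers and (4.1) give
$$\ell_s\ge H+(1-\varepsilon/4)\eta B-o_p(\delta).$$
Since $\eta B$ is of order $\delta$, Theorem 1(1) follows.

### 6.2. Reduction to one region

Fix $L$, and let $J=[s-(L+1)\delta,\ s+L\delta)$. Let $P_1=P_{\kappa,s}$ with $\kappa=\sqrt\rho\,1_J$. The following is the usual argument with disjoint windows.

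**Lemma 6.** *Suppose that for each $s$ there is a mixture $Q$ of null laws, with biases supported in $J$, such that $P_1\{dP_1/dQ>T^{1-\varepsilon/2}\}\le\epsilon'+o(1)$ uniformly in $s$. Then $\limsup\pi_L\le\alpha+\epsilon'$.*

*Proof.* Choose $k=T^{1-o(1)}$ positions whose regions $J$ are more than $\delta+1$ apart, and set the bias to zero between the regions. Under the null, draw the biases in the regions independently from their priors. Under the $i$th alternative, replace the law in region $i$ by $P_1$. This is a mixture of alternatives allowed in the definition of $\pi_L$.

Let $U_i$ be the likelihood ratio in region $i$, set to zero when it exceeds $T^{1-\varepsilon/2}$. Under the null the $U_i$ are independent, with means at most one and variances at most $T^{1-\varepsilon/2}$. The average power of a valid test $\phi$ is at most
$$\epsilon'+o(1)+E\Big(\phi\,k^{-1}\sum_iU_i\Big)\le\epsilon'+\alpha+(T^{1-\varepsilon/2}/k)^{1/2}+o(1).\qquad∎$$

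Always $\pi_L\ge\alpha$, so it remains to construct $Q$. Divide $J$ into the teeth $s+(j-1)\delta+[0,\delta)$, for $-L\le j\le L$. The zone $Z_0$ consists of the coordinates $(0,\delta-R)$ on tooth 0.

Let $\kappa_*$ equal $a\sqrt\rho$ on $(s-R,s)$, equal $\sqrt\rho$ on the rest of $J$, and vanish outside $J$. Away from the junctions, this multiplies the flat null intensity by $a$ for sites in $Z_-\cup Z_+$.

By the table in Section 3.1, $\log(dP_1/dP_{\kappa_*})$ is a sum of independent contributions from the sites. Their mean per unit length is $\rho h$ on $Z_-\cup Z_+$ and $\rho(1-p)K$ on $Z_0$. Their variance per unit length is $O(\rho)$. The junctions add $O(\rho)$ to both moments, and other sites contribute nothing.

### 6.3. High and low depth

If $\rho\to\infty$, take $Q=P_{\kappa_*}$. Then
$$\log(dP_1/dQ)=H+B+O(\rho)+O_p(\sqrt{\rho\delta}).$$
The hypothesis of Theorem 1(2) implies $\rho\delta=O(\log T)$, so both error terms are $o_p(\log T)$. Lemma 6 applies with $\epsilon'=0$.

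If $\rho\to0$, take $Q$ from Lemma 5. Let $\mathcal V$ be the largest interval with integer endpoints in $[w_0+6,\ \delta-R-w_0-6]$. The intensity $\bar\lambda$ agrees with that of $P_1$ on $Z_0$, except on a set of sites of bounded length. Together with (5.2), this gives
$$\log\frac{dP_1}{dQ}=\log\frac{dP_1}{d\bar P}+\log\frac{d\bar P}{dQ}\le H+C\rho^2\delta+O_p\big(\sqrt{1+H+\rho^2\delta}\big).$$
Since $\rho^2\delta\le C\rho B$, Lemma 6 completes the proof of Theorem 2.

### 6.4. Fixed depth

The nearly optimal priors of Lemma 4 may take extreme values near the ends of a block. We insert them at places where the data happen to contain no reads.

Call an integer coordinate $x$ *clear* if no mapped read on any tooth has coordinate within 3 of $x$. Let
$$x_1\in(w_0+5,\ M),\qquad x_2\in(\delta-R-M,\ \delta-R-w_0-5).$$
Under $P_1$, each such coordinate is clear with probability at least $b(\rho,L)>0$. The events for coordinates at least 10 apart are independent. Given $\epsilon'>0$, we can therefore fix $M$ so that a clear pair $(x_1,x_2)$ exists with probability at least $1-\epsilon'$.

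For each of the at most $M^2$ choices, put $n=x_2-x_1$. Under $P_1$ the block data on the coordinates $[x_1,x_2)$ have law $P^{n,L}$. Draw $\kappa$ on this block from the prior defining $Q_n$, and use $\kappa_*$ elsewhere. Then set the bias to zero at all coordinates within 2 of $x_1$ or $x_2$. Call the resulting bias $\kappa'$ and its mixture law $Q^{x_1,x_2}$.

On the observation space of the block, $\lambda_{\kappa'}$ is at most the block intensity of $\kappa$. On its complement, $\lambda_{\kappa'}\le\lambda_{\kappa_*}$. To see the latter, note that a pair crossing an end of the block has intensity zero, as does a hanging pair within distance 1 of an end. Every other observation of positive intensity in the complement involves only the bias outside the block.

If $x_1$ and $x_2$ are clear, both inequalities are equalities at every observed point. Indeed, its reads, and all possible mates of a hanging read, are more than 2 from the two ends.

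A Poisson likelihood is proportional to $\prod_z\lambda(z)\exp(-\int\lambda)$. It increases when the intensity is lowered away from the observed points. Averaging over the prior, we obtain on the event that both coordinates are clear
$$\log\frac{dP_1}{dQ^{x_1,x_2}}\le W_n+\log\frac{dP_1^{\rm out}}{dP_{\kappa_*}^{\rm out}},$$
where "out" denotes the observations outside the block data.

By Section 6.2, the last term is $H+O(M)+O_p(\sqrt\delta)$. By Lemma 4, $W_n=nI_L+o_p(\delta)\le\eta B+o_p(\delta)$. These statements hold simultaneously for the boundedly many choices of $(x_1,x_2)$.

Let $Q$ be the uniform mixture of the $Q^{x_1,x_2}$. On an event of probability at least $1-\epsilon'$,
$$\log(dP_1/dQ)\le2\log M+H+\eta B+o_p(\delta).$$
Since $\eta>0$, the hypothesis of Theorem 1(2) implies $\delta=O(\log T)$. Lemma 6 now gives $\limsup\pi_L\le\alpha+\epsilon'$. As $\epsilon'$ is arbitrary, Theorem 1 is proved. ∎

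## 7. Summary and Discussion

The results show how the evidence for a structural variant should be combined when the bias is unknown. Hanging pairs are compared with the coverage at the breakpoint. Bracketing pairs are compared with other pairings of the same reads. The logarithms are then added, and the threshold $\log(T/\alpha)$ is valid throughout the genome, however the depth varies.

The loss at low depth does not come from extreme biases. Those in Lemma 5 stay within fixed multiples of $\sqrt\rho$. The perturbations that show $\eta<1$ change the bias by at most one half.

It matters that the same $\kappa$ acts on both strands. Suppose instead that the strands had separate biases, and that $f_1(y)\propto e^{\theta y}f(y)$, as for a homozygous shift of normal inserts. Then biases proportional to $e^{-\theta u}$ and $e^{\theta v}$ would reproduce the bracketing pairs away from the junctions, at any depth. With a common bias, a minus strand read can exchange mates with a nearby plus strand read. Lemmas 1 and 2 rely on this exchange.

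We have assumed that $f$ and $p$ are known and that $g$ is bounded above and below. Very large variants, whose inserts fall outside the null range, need a separate treatment. At fixed depth, $\eta$ is given by a variational formula and the optimal test is not explicit; there the permanent scan is shown to be optimal only up to a constant factor. We have not determined whether $\eta(\rho)/\rho$ has a limit as $\rho\to0$, or whether $1-\eta(\rho)$ is exactly of order $1/\rho$ as $\rho\to\infty$.
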